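# Robust Tensor Completion at Every Noise Level: Vanishing Error Bounds and Exact Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tensor completion seeks a low-rank tensor from a subset of its entries, some of which are hit by impulse noise. Zhao, Bai, Sun and Zheng bounded the error of the convex subproblem of their proximal majorization-minimization algorithm, in which two linear terms correct the tubal nuclear norm and the $\ell_1$-norm. Their bound stays positive however accurate the corrections are. We prove two bounds for the same subproblem that can vanish. The first is deterministic and implies theirs whenever the sample size is at most the number of entries. The second concerns incoherent tensors and requires the sparsity correction to be accurate only on average. It yields exact recovery when each entry is replaced, with any probability $\alpha<1$, by a draw from an arbitrary known distribution. For an $n\times n\times n_3$ tensor of average rank $r$ and incoherence $\mu$, the sample size is $(1-\alpha)^{-2}\mu rnn_3$ up to logarithmic factors, and a lower bound shows that this dependence on $\alpha$, $r$ and $n$ is necessary. If the distribution has no atoms, neither it nor $\alpha$ has to be known. The earlier exact completion guarantees known to us for $\alpha\ge1/2$ require symmetric error signs, even for matrices.

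**Key words.** robust low-rank tensor completion, error bounds, correction terms, exact recovery, impulse noise

**AMS subject classifications.** 15A69, 15A83, 90C25, 90C26

## 1. Introduction.

Color images, multispectral images and videos are often close to tensors of low rank in the t-product algebra of Kilmer and Martin [15]. In practice some entries are missing, and others are overwritten by values unrelated to the signal. Robust tensor completion (RTC) aims to undo both kinds of damage. This paper studies the error of the corrected convex estimators used for RTC, and the amount of impulse noise that they can remove.

The standard approach minimizes a nuclear norm plus an $\ell_1$-norm. Candès et al. [6], Li [19] and Chen et al. [7] showed that it recovers an incoherent matrix exactly when a small constant fraction of the observations is corrupted at random locations. Jiang and Ng [14] obtained the corresponding result for the tubal nuclear norm (TNN). Wu [24] analyzed scaled gradient descent under deterministic corruptions, whose admissible fraction decreases with the rank and the condition number. For uncorrupted matrices, Hariri [13] and Yan et al. [25] recently reached the optimal sample size $O(\mu rn\log n)$.

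Less is known when most observations are wrong. Ganesh et al. [12] and Chen et al. [7] allowed any noise level $\alpha<1$, provided that the error signs are symmetric. The consistency results of d'Orsi et al. [10] also rest on symmetry. Random-valued impulse noise violates this assumption, since it tends to lower large entries and raise small ones. Lerman and Shi [18] treated replacement noise of high density in group synchronization, but their method uses the cycle constraints of that problem.

Another line of work gives error bounds in place of exact recovery. Klopp et al. [16] found nearly minimax rates for robust matrix completion. Miao et al. [21] reduced the bias of the nuclear norm with a linear correction built from an initial estimator, and Bi et al. [5] analyzed a multistage version. The closest work to ours is that of Zhao et al. [26]. Their proximal majorization-minimization (PMM) algorithm corrects both the TNN and the $\ell_1$-norm, using the minimax concave penalty (MCP) or the smoothly clipped absolute deviation (SCAD) penalty. Their main statistical result, [26, Theorem 5.9], bounds the squared Frobenius error of one PMM subproblem. With the constant supplied by its proof, the bound is at least an absolute multiple of

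$$
(b_l+b_m)^2\Big(\frac{N^2}{\tilde n m}\Upsilon_2+\frac{N^2}{m^2}\Upsilon_1\Big). \tag{1.1}
$$

Here $N=n_1n_2n_3$, $\tilde n=\min\{n_1,n_2\}$, $m$ is the sample size, and $b_l,b_m$ are the bounds in the constraints. The quantities $\Upsilon_1,\Upsilon_2$ are recalled in Section 5. Even for perfect corrections, $\Upsilon_1$ is at least the number of corrupted entries and $\Upsilon_2$ is at least twice the average rank $r$.

Put $n=\max\{n_1,n_2\}$ and $R=rn_3$. Our contributions are as follows.

- Without any sampling assumption, we replace (1.1) by $64b_l^2\Upsilon_2+4b_m^2\Upsilon_1$. Under two successive identifiability conditions, the error is proportional to the inaccuracy of the corrections, and then zero once this inaccuracy is small (Theorem 5.2).
- For incoherent tensors, we prove a bound in which the sparsity correction enters through its mean error, and only through the part of that error above a tolerance (Theorem 5.3). With the MCP or SCAD correction and a suitable initial estimator, one subproblem is exact from $O(\mu Rn\log N)$ uncorrupted observations (Corollary 5.4).
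- For impulse noise with any known distribution and any level $\alpha<1$, one subproblem with an explicit correction is exact from $O((1-\alpha)^{-4}\mu Rn\log N)$ observations. No initial estimator is needed (Theorem 6.1).
- A proximal algorithm improves $(1-\alpha)^{-4}$ to $(1-\alpha)^{-2}$ at the cost of logarithmic factors, and it handles unknown atomless noise (Theorem 6.2). The exponent $2$ is optimal (Proposition 6.3). The uncorrected convex model can fail for every value of its parameter once $\alpha>1/2$ (Proposition 3.1).

Several ingredients have precedents. Contraction arguments for Lipschitz losses in matrix completion appear in [3]. Moving a projection onto the random signs, as in Lemma 2.2, is familiar from $\ell_1$ subspace embeddings [8]. Lemma 2.1 is an explicit form of the quadratic growth of the nuclear norm studied in [9]. Our corrections adapt the unbiased losses of [22] and the peer losses of [20], which were designed for noisy labels. Algorithm 4.1 is composite mirror descent [11] with restarts as in [2].

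Section 2 collects notation and two lemmas. Section 3 describes the estimator and the noise, and Section 4 constructs an initial estimator. The error bounds are proved in Section 5 and applied to impulse noise in Section 6. Section 7 concludes.

## 2. Preliminaries.

We identify a real tensor $\mathcal Z$ with its block circulant matrix $\boldsymbol Z=\mathrm{bcirc}(\mathcal Z)$ and write t-products by juxtaposition. As in [26],

$$
\langle\mathcal Y,\mathcal Z\rangle=\tfrac1{n_3}\mathrm{Tr}(\boldsymbol Y^T\boldsymbol Z),\qquad \|\mathcal Z\|_{\rm TNN}=\tfrac1{n_3}\|\boldsymbol Z\|_*,\qquad \|\mathcal Z\|=\|\boldsymbol Z\|,
$$

and the average rank is $\mathrm{rank}(\boldsymbol Z)/n_3$. The norms $\|\cdot\|_F$ and $\|\cdot\|_a$, $1\le a\le\infty$, are taken over the $N$ entries of the tensor. The TNN is dual to the spectral norm. Moreover, $\|\mathcal Z\|_\infty\le\|\mathcal Z\|$ and $\|\mathcal Z\|_F\le\sqrt{n_3}\|\mathcal Z\|_{\rm TNN}$.

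Scalar functions and inequalities act entrywise. The unit tensor at $\omega=(i,j,k)$ is $\Theta_\omega$. For an index set $\Gamma$, $\mathcal P_\Gamma$ is the coordinate projection and $1_\Gamma$ is the indicator. We assume $N\ge2$ and set $\ell=\log(2N)$. The letter $C$ denotes a sufficiently large absolute constant.

The unknown tensor $\mathcal L^\star\ne0$ is deterministic and has average rank $r$. Let $P$ and $Q$ be the orthogonal projectors onto its column and row spaces. Let $\mathcal S^\star$ be its polar factor, which is $\mathcal U_1*\mathcal V_1^H$ in [26]. All three are block circulant. Write $P^\perp=I-P$ and $Q^\perp=I-Q$, and define

$$
\mathbb K=\{\mathcal Z:\mathcal Z=P\mathcal ZQ\},\qquad \mathbb T=\{\mathcal Z:P^\perp\mathcal ZQ^\perp=0\},\qquad \beta(\mathcal L)=\|\mathcal L\|_{\rm TNN}-\langle\mathcal S^\star,\mathcal L\rangle .
$$

For $\Delta=\mathcal L-\mathcal L^\star$ we have

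$$
\|\mathcal L\|_{\rm TNN}-\|\mathcal L^\star\|_{\rm TNN}=\beta(\mathcal L)+\langle\mathcal S^\star,\Delta\rangle. \tag{2.1}
$$

**Lemma 2.1.** *For every $\mathcal L=\mathcal L^\star+\Delta$,*

$$
\|P^\perp\Delta Q^\perp\|_{\rm TNN}\le\beta(\mathcal L),\qquad \|\Delta-P\Delta Q\|_F^2\le4\|\mathcal L\|\,\beta(\mathcal L).
$$

The probabilistic results use the usual incoherence conditions, stated here with the average rank. Put $\tau=\sqrt{\mu r/N}$.

**Assumption 2.1.** *The diagonal entries of $P$ are at most $\mu r/n_1$, and those of $Q$ are at most $\mu r/n_2$.*

**Assumption 2.2.** $\|\mathcal S^\star\|_\infty\le\tau$.

Taking traces shows that $\mu\ge1$. Define

$$
p_0=\frac{\mu r\ell}{\tilde n},\qquad m_0=Np_0=\mu Rn\ell,\qquad \|\mathcal Z\|_\diamond=\tau\|\mathcal Z\|_1+\|P^\perp\mathcal ZQ^\perp\|_{\rm TNN}.
$$

**Lemma 2.2.** *Suppose that Assumption 2.1 holds. Let $\mathcal A$ have independent entries with $|\mathcal A_\omega|\le K$ and $\mathbb E\mathcal A_\omega^2\le v$, where $v\ge K^2p_0$. There is an absolute constant $C_1$ such that, with probability at least $1-N^{-10}/2$, every $\mathcal Z$ satisfies*

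$$
\max\big\{|\langle\mathcal A-\mathbb E\mathcal A,\mathcal Z\rangle|,\ |\langle\mathcal A-\mathbb E\mathcal A,|\mathcal Z|\rangle|\big\}\le\frac{C_1\sqrt{vp_0}}{\tau}\|\mathcal Z\|_\diamond .
$$

Both lemmas are proved in Appendix A.

## 3. The Corrected Model and Impulse Noise.

### 3.1. The Corrected Subproblem.

We observe $\mathcal X=\mathcal L^\star+\mathcal M^\star$ on a set $\Omega$, where $\|\mathcal L^\star\|\le b_l$ and $\|\mathcal M^\star\|_\infty\le b_m$. The value $b_m=\infty$ is allowed. The set of clean observations is $\Gamma=\{\omega\in\Omega:\mathcal M^\star_\omega=0\}$.

Given $\lambda>0$, $\eta\ge0$, an initial estimator $(\mathcal L^k,\mathcal M^k)$ and corrections $\mathcal G,\mathcal W$, consider

$$
\begin{aligned}
\min_{\mathcal L,\mathcal M}\ &\|\mathcal L\|_{\rm TNN}-\langle\mathcal G,\mathcal L\rangle+\lambda\big(\|\mathcal M\|_1-\langle\mathcal W,\mathcal M\rangle\big)+\frac\eta2\|\mathcal L-\mathcal L^k\|_F^2+\frac\eta2\|\mathcal M-\mathcal M^k\|_F^2\\
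\text{s.t. }&\mathcal P_\Omega(\mathcal L+\mathcal M)=\mathcal P_\Omega(\mathcal X),\quad\|\mathcal L\|\le b_l,\quad\|\mathcal M\|_\infty\le b_m .
\end{aligned}\tag{3.1}
$$

The PMM subproblem [26, (4.3)] is the case $\mathcal G=\nabla H_1(\mathcal L^k)$ and $\mathcal W=\nabla H_2(\mathcal M^k)=h'(\mathcal M^k)$, where $H_1,H_2$ are the convex functions subtracted from the two norms. For both MCP and SCAD there is a parameter $\gamma>0$ such that

$$
|h'(x)|\le|x|/\gamma\ \text{ for }|x|\le\gamma,\qquad h'(x)=\mathrm{sign}(x)\ \text{ for }|x|\ge\gamma. \tag{3.2}
$$

The choice $\mathcal G=\mathcal W=0$, $\eta=0$ is the convex model, called CRTC in [26].

Throughout, $(\mathcal L^c,\mathcal M^c)$ is any minimizer of (3.1). If $\mathcal L^c=\mathcal L^\star$, then also $\mathcal M^c=\mathcal M^\star$ on $\Omega$. All convex programs are taken to be solved exactly.

### 3.2. Sampling and Noise.

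By *uniform sampling* we mean that each index belongs to $\Omega$ with probability $p$, independently of the other indices and of $\mathcal X$. We then write $m=pN$.

**Assumption 3.1.** *The entries of $\mathcal X$ are independent. Each equals $\mathcal L^\star_\omega$ with probability $\varepsilon=1-\alpha>0$, and is otherwise drawn from a distribution $\nu$ on $\mathbb R$.*

Salt-and-pepper noise and random-valued impulse noise are both of this form. Let $s_\nu(t)=\mathbb E\,\mathrm{sign}(t-\zeta)$ for $\zeta\sim\nu$. Then

$$
\mathbb E\,\mathrm{sign}(t-\mathcal X_\omega)=\varepsilon\,\mathrm{sign}(t-\mathcal L^\star_\omega)+\alpha s_\nu(t). \tag{3.3}
$$

The last term is a bias that the convex model cannot overcome.

**Proposition 3.1.** *Suppose that sampling is uniform, Assumption 3.1 holds with $\nu$ uniform on $[-1,1]$, $\|\mathcal L^\star\|_\infty\le1$ and $b_m\ge2$. Suppose also that $g=(\alpha\|\mathcal L^\star\|_F^2-\varepsilon\|\mathcal L^\star\|_1)/N>0$. With probability at least $1-1/(mg^2)$, there is no $\lambda>0$ for which $\mathcal L^\star$ solves CRTC.*

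*Proof.* For $0\le t\le1$, the pair $\big((1-t)\mathcal L^\star,\mathcal P_\Omega(\mathcal M^\star+t\mathcal L^\star)\big)$ is feasible, and its TNN term decreases in $t$. The right derivative of its $\ell_1$ term at $0$ is

$$
Y=\sum_{\omega\in\Gamma}|\mathcal L^\star_\omega|+\sum_{\omega\in\Omega}\mathrm{sign}(\mathcal M^\star_\omega)\mathcal L^\star_\omega .
$$

Since $s_\nu(t)=t$ on $[-1,1]$, we have $\mathbb EY=-mg$ and $\mathrm{Var}\,Y\le m$. Chebyshev's inequality gives $Y<0$ with the stated probability. ∎

For tensors with entries $\pm1$, we have $g=2\alpha-1$.

## 4. A Proximal Algorithm for the Initial Estimator.

By (3.3), the statistic $\mathrm{sign}(t-\mathcal X_\omega)-\alpha s_\nu(t)$ has mean $\varepsilon\,\mathrm{sign}(t-\mathcal L^\star_\omega)$. It is the derivative in $t$ of a difference of convex functions. We linearize this loss and use a proximal term suited to the $\ell_1$-norm.

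Let $a=1+1/\ell$ and $\varphi(\mathcal Z)=8\ell\|\mathcal Z\|_a^2$, and put

$$
D(\mathcal Z,\mathcal Z')=\varphi(\mathcal Z)-\varphi(\mathcal Z')-\langle\nabla\varphi(\mathcal Z'),\mathcal Z-\mathcal Z'\rangle .
$$

For $1<a\le2$, the function $\frac12\|\cdot\|_a^2$ is $(a-1)$-strongly convex with respect to $\|\cdot\|_a$ [4]. Since $\|\cdot\|_a\le\|\cdot\|_1\le e\|\cdot\|_a$ and $e^2<8$,

$$
D(\mathcal Z,\mathcal Z')\ge\|\mathcal Z-\mathcal Z'\|_1^2,\qquad D(\mathcal Z,0)\le8\ell\|\mathcal Z\|_1^2. \tag{4.1}
$$

In the algorithm we assume $p\le1/4$. This can be arranged by discarding observations at random, which reduces $m$ by a factor of at most $4$.

**Algorithm 4.1.**

1. **Input:** $\hat\varepsilon\in(0,2]$, a function $s:\mathbb R\to\mathbb R$ and an integer $k\ge1$. Set $J=\lceil2^{15}\ell\rceil$ and $\mathcal L^0=0$.
2. Assign the elements of $\Omega$ independently and uniformly to batches $\Omega_0,\dots,\Omega_{kJ+1}$. Put $\pi=p/(kJ+2)$ and $\pi_j=\pi/(1-j\pi)$. The first and last batches are reserved for Section 6.
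3. For $i=0,\dots,k-1$, set $\delta_i=2^{-i}Nb_l$ and $\mathcal Z_0=\mathcal L^i$. For $t=1,\dots,J$, with $j=iJ+t$, compute
$$
\begin{aligned}
\mathcal Y_j&=\mathcal P_{\Omega_j}\big(\mathrm{sign}(\mathcal Z_{t-1}-\mathcal X)-s(\mathcal Z_{t-1})\big),\\
\mathcal Z_t&=\arg\min_{\mathcal Z}\Big\{\|\mathcal Z\|_{\rm TNN}+\frac{16\tau}{\hat\varepsilon\pi_j}\langle\mathcal Y_j,\mathcal Z\rangle+\frac{2^{10}\tau}{\delta_i}D(\mathcal Z-\mathcal L^i,\mathcal Z_{t-1}-\mathcal L^i)\Big\}.
\end{aligned}
$$
Then set $\mathcal L^{i+1}=J^{-1}\sum_{t=1}^J\mathcal Z_t$.
4. **Output:** $\mathcal L^k$.

### 4.1. Convergence Analysis.

The input has to describe the noise only approximately. We require

$$
\big|\mathbb E\,\mathrm{sign}(x-\mathcal X_\omega)-s(x)-\hat\varepsilon\,\mathrm{sign}(x-\mathcal L^\star_\omega)\big|\le\tfrac34\hat\varepsilon\qquad\text{for all }x\in\mathbb R\text{ and all }\omega. \tag{4.2}
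$$

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold, sampling is uniform, the entries of $\mathcal X$ are independent, and $m\ge Ck\ell m_0/\hat\varepsilon^2$. The function $s$ may depend on the observations in $\Omega_0$. Outside an event of probability at most $N^{-9}$, condition (4.2) implies*

$$
\|\mathcal L^k-\mathcal L^\star\|_1\le2^{-k}Nb_l .
$$

*Proof.* Since $m\le N$, we have $kJ+1\le N$ and $p_0\le4p/C$. Lemma 2.2 with $\mathcal A=1_\Omega$, $K=1$ and $v=p\le1/4$ gives

$$
4\tau\|\mathcal P_\Omega\mathcal Z\|_1\le\tau\|\mathcal Z\|_1+\tfrac12\|\mathcal Z\|_\diamond\quad\text{for all }\mathcal Z. \tag{4.3}
$$

Condition on the locations and values in $\Omega_0,\dots,\Omega_{j-1}$, and write $\mathbb E_j$ for the conditional expectation. Each unused index belongs to $\Omega_j$ independently with probability $\pi_j$, and the unused entries of $\mathcal X$ keep their joint law. Under (4.2), $|s|\le5$. We may therefore apply Lemma 2.2 to $\mathcal Y_j$ with $K=6$ and $v=36\pi_j$. The ratio $\hat\varepsilon^2\pi_j/p_0$ is as large as we wish when $C$ is large, so

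$$
\frac{16\tau}{\hat\varepsilon\pi_j}|\langle\mathcal Y_j-\mathbb E_j\mathcal Y_j,\mathcal Z\rangle|\le\tfrac12\|\mathcal Z\|_\diamond\quad\text{for all }\mathcal Z. \tag{4.4}
$$

The total failure probability of (4.3) and (4.4) is at most $N^{-9}$. Assume from now on that (4.2)–(4.4) hold.

We prove $\|\mathcal L^i-\mathcal L^\star\|_1\le\delta_i$ by induction. The case $i=0$ follows from $\|\mathcal L^\star\|_\infty\le b_l$. In round $i$, put

$$
\Delta_t=\mathcal Z_t-\mathcal L^\star,\qquad d_t=\|\mathcal Z_t-\mathcal Z_{t-1}\|_1,\qquad D_t=D(\mathcal L^\star-\mathcal L^i,\mathcal Z_t-\mathcal L^i).
$$

The tensor $\mathbb E_j\mathcal Y_j/(\hat\varepsilon\pi_j)$ vanishes at the used indices, which lie in $\Omega$. Elsewhere it is within $3/4$ of $\mathrm{sign}(\Delta_{t-1})$. The inequality $\mathrm{sign}(x)y\ge|y|-2|y-x|$ therefore gives

$$
\frac{\langle\mathbb E_j\mathcal Y_j,\Delta_t\rangle}{\hat\varepsilon\pi_j}\ge\tfrac14\big(\|\Delta_t\|_1-\|\mathcal P_\Omega\Delta_t\|_1\big)-2d_t .
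$$

Together with (4.3) and (4.4), this yields

$$
\frac{16\tau}{\hat\varepsilon\pi_j}\langle\mathcal Y_j,\Delta_t\rangle\ge3\tau\|\Delta_t\|_1-\|\Delta_t\|_\diamond-32\tau d_t .
$$

By (2.1), Lemma 2.1 and Assumption 2.2,

$$
\|\mathcal Z_t\|_{\rm TNN}-\|\mathcal L^\star\|_{\rm TNN}\ge\|\Delta_t\|_\diamond-2\tau\|\Delta_t\|_1 .
$$

The optimality condition for $\mathcal Z_t$, the three-point identity for $D$, and (4.1) bound the sum of the last two left-hand sides by $2^{10}\tau\delta_i^{-1}(D_{t-1}-D_t-d_t^2)$. Since $32d-2^{10}d^2/\delta_i\le\delta_i/4$ for all $d$, we obtain

$$
\|\Delta_t\|_1\le\frac{2^{10}}{\delta_i}(D_{t-1}-D_t)+\frac{\delta_i}4 .
$$

By (4.1) and the induction hypothesis, $D_0\le8\ell\delta_i^2$. Averaging over $t$ gives

$$
\|\mathcal L^{i+1}-\mathcal L^\star\|_1\le2^{13}\ell\delta_i/J+\delta_i/4\le\delta_{i+1}.\qquad∎
$$

## 5. Error Bounds.

Let $\Delta=\mathcal L^c-\mathcal L^\star$ and $\beta=\beta(\mathcal L^c)$. The two corrections leave the residuals

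$$
\mathcal E=\mathcal S^\star-\mathcal G+\eta(\mathcal L^\star-\mathcal L^k),\qquad \mathcal F=\mathrm{sign}(\mathcal M^\star)-\mathcal W+\frac\eta\lambda(\mathcal M^\star-\mathcal M^k).
$$

Put $\xi=\|\mathcal E-\lambda\mathcal P_\Omega\mathcal F\|_F$. To compare with [26], let $\tilde s=\|\mathcal M^\star\|_0$ and

$$
a_L=\|\mathcal S^\star-\mathcal G\|_F+\eta\|\mathcal L^\star-\mathcal L^k\|_F,\qquad a_M=\|\mathrm{sign}(\mathcal M^\star)-\mathcal W\|_F+\frac\eta\lambda\|\mathcal M^\star-\mathcal M^k\|_F .
$$

The first summands are denoted there by $d_{\mathcal L}\sqrt r$ and $d_{\mathcal M}\sqrt{\tilde s}$. The quantities in (1.1) are

$$
\Upsilon_1=(a_L/\lambda)^2+(\sqrt{\tilde s}+a_M)^2,\qquad\Upsilon_2=(\sqrt{2r}+a_L)^2+(\lambda a_M)^2 .
$$

Clearly $\xi\le a_L+\lambda a_M$. The next lemma is proved in Appendix B.

**Lemma 5.1.** *Every minimizer of (3.1) satisfies*

$$
\beta+\lambda\|\mathcal P_\Gamma\Delta\|_1\le\langle\lambda\mathcal P_\Omega\mathcal F-\mathcal E,\Delta\rangle\le\xi\|\Delta\|_F \tag{5.1}
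$$

*and, if $b_m<\infty$, $\ \|\mathcal P_{\Omega^c}(\mathcal M^c-\mathcal M^\star)\|_F\le2b_m(\sqrt{\tilde s}+a_M)$.*

Let $\varsigma_{\mathbb K}$ and $\varsigma_{\mathbb T}$ be the minima of $\|\mathcal P_\Gamma\mathcal Z\|_F$ over the tensors of unit Frobenius norm in $\mathbb K$ and $\mathbb T$, respectively. Both lie in $[0,1]$.

**Theorem 5.2.** *Let $b_m<\infty$. For every $\Omega$, every $\mathcal M^\star$ and all corrections, the following statements hold.*

*(i) $\|\Delta\|_F\le2b_l\sqrt r+4b_l\xi$, and*

$$
\|\mathcal L^c-\mathcal L^\star\|_F^2+\|\mathcal M^c-\mathcal M^\star\|_F^2\le64b_l^2\Upsilon_2+4b_m^2\Upsilon_1. \tag{5.2}
$$

*(ii) If $\varsigma_{\mathbb K}>0$, then $\|\Delta\|_F\le\varsigma_{\mathbb K}^{-2}\max\{12b_l,\,2b_m/\lambda\}\,\xi$.*

*(iii) If $\xi<\varsigma_{\mathbb T}\min\{\lambda,\,1/(2\sqrt{n_3})\}$, then $\mathcal L^c=\mathcal L^\star$.*

*Proof.* Write $\Delta$ as the orthogonal sum of $\Delta'=P\Delta Q$ and $\Delta''=\Delta-\Delta'$. By Lemma 2.1, $\|\Delta''\|_F^2\le4b_l\beta$.

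(i) The tensor $\Delta'$ has average rank at most $r$ and spectral norm at most $2b_l$. Hence (5.1) gives

$$
\|\Delta\|_F^2\le4b_l^2r+4b_l\xi\|\Delta\|_F,
$$

which implies the first bound. It follows that $\|\Delta\|_F\le4b_l(\sqrt{2r}+a_L+\lambda a_M)$, so $\|\Delta\|_F^2\le32b_l^2\Upsilon_2$. On $\Omega$ we have $\mathcal M^c-\mathcal M^\star=-\Delta$. The last part of Lemma 5.1 controls the other entries and gives (5.2).

(ii) We have $\varsigma_{\mathbb K}\|\Delta'\|_F\le\|\mathcal P_\Gamma\Delta\|_F+\|\Delta''\|_F$. On $\Gamma$, $|\Delta|=|\mathcal M^c|\le b_m$. Thus

$$
\varsigma_{\mathbb K}^2\|\Delta\|_F^2\le2\|\mathcal P_\Gamma\Delta\|_F^2+3\|\Delta''\|_F^2\le2b_m\|\mathcal P_\Gamma\Delta\|_1+12b_l\beta .
$$

Now apply (5.1).

(iii) Splitting $\Delta$ along $\mathbb T$ and its orthogonal complement gives

$$
\varsigma_{\mathbb T}\|\Delta\|_F\le\|\mathcal P_\Gamma\Delta\|_F+2\|P^\perp\Delta Q^\perp\|_F\le\|\mathcal P_\Gamma\Delta\|_1+2\sqrt{n_3}\,\beta .
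$$

By (5.1), the right side is at most $\max\{1/\lambda,2\sqrt{n_3}\}\,\xi\|\Delta\|_F$. This forces $\Delta=0$. ∎

For $m\le N$, (5.2) implies [26, Theorem 5.9] up to an absolute constant. It needs neither of the sampling assumptions made there, and it reduces the coefficient of $\Upsilon_2$ by a factor of order at least $N^2/(\tilde nm)\ge nn_3$. Parts (ii) and (iii) also remove the additive terms $\sqrt r$ and $\sqrt{\tilde s}$. Some identifiability condition is needed for this, since $\mathcal L^\star$ could be supported outside $\Omega$.

To make $\xi$ small, one must in effect predict the signs of individual corruptions. Our main theorem only asks that their means be predicted approximately.

**Theorem 5.3.** *Suppose that Assumption 2.1 holds. Let $\mathcal A$ and $\mathcal B$ be random tensors, each satisfying the hypotheses of Lemma 2.2 with the same $K$ and $v$. Let $0<\lambda\le\tau/(4C_1\sqrt{vp_0})$. With probability at least $1-N^{-10}$, the following holds simultaneously for all corrections, initial estimators and $\eta\ge0$. If*

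$$
|\mathcal P_\Omega\mathcal F-\mathcal B|\le1_\Gamma-\mathcal A, \tag{5.3}
$$

*then every minimizer of (3.1) satisfies*

$$
\|\mathcal L^c-\mathcal L^\star\|_F\le8b_l\sqrt{\mu R}\;\Big\|\big(\tau+|\mathcal E-\lambda\mathbb E\mathcal B|-\lambda\mathbb E\mathcal A\big)_+\Big\|_F. \tag{5.4}
$$

*Proof.* Denote the positive part in (5.4) by $\mathcal H$. By (5.1) and (5.3),

$$
0\ge\beta+\lambda\langle\mathcal A,|\Delta|\rangle+\langle\mathcal E-\lambda\mathcal B,\Delta\rangle .
$$

Apply Lemma 2.2 to $\mathcal A$ and to $\mathcal B$. Replacing both by their means changes the right side by at most $\frac12\|\Delta\|_\diamond$, which is at most $\frac12(\beta+\tau\|\Delta\|_1)$ by Lemma 2.1. Also, $\lambda\mathbb E\mathcal A-|\mathcal E-\lambda\mathbb E\mathcal B|\ge\tau-\mathcal H$. Hence

$$
\beta+\tau\|\Delta\|_1\le2\langle\mathcal H,|\Delta|\rangle\le2\|\mathcal H\|_F\|\Delta\|_F. \tag{5.5}
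$$

Assumption 2.1 and $\|\Delta\|\le2b_l$ give

$$
\|P\Delta Q\|_\infty\le\frac{2b_l\mu r}{\sqrt{n_1n_2}}=2b_l\sqrt{\mu R}\,\tau .
$$

Using $\|P\Delta Q\|_F^2=\langle P\Delta Q,\Delta\rangle$, Lemma 2.1 and $\mu R\ge1$, we obtain

$$
\|\Delta\|_F^2\le2b_l\sqrt{\mu R}\,\tau\|\Delta\|_1+4b_l\beta\le4b_l\sqrt{\mu R}\,(\beta+\tau\|\Delta\|_1).
$$

Combining this with (5.5) proves (5.4). ∎

When $1_\Gamma$ and $\mathcal P_\Omega\mathcal F$ have independent entries, one may take $\mathcal A=1_\Gamma$ and $\mathcal B=\mathcal P_\Omega\mathcal F$. An entry then contributes nothing to (5.4) unless $|\mathcal E_\omega-\lambda\mathbb E\mathcal B_\omega|$ exceeds the tolerance $\lambda\mathbb P(\omega\in\Gamma)-\tau$. The sampling probabilities may be unequal.

The slack in (5.3) allows corrections computed from the same data. We use it for the sparsity corrections of [26].

**Corollary 5.4.** *Suppose that Assumption 2.1 holds, sampling is uniform, and $h'$ satisfies (3.2). Suppose that $\mathcal M^\star$ has independent entries and that, for some $\varepsilon\in(0,1]$,*

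$$
\mathbb P(\mathcal M^\star_\omega=0)\ge\varepsilon,\qquad\mathbb P(0<|\mathcal M^\star_\omega|<2\gamma)\le\varepsilon/8\qquad\text{for all }\omega .
$$

*Let $m\ge Cm_0/\varepsilon$, $\lambda=24\tau/(p\varepsilon)$ and $0\le\eta\le2\tau/\gamma$. Take $\mathcal M^k=\mathcal P_\Omega(\mathcal X-\mathcal L^k)$ and $\mathcal W=h'(\mathcal M^k)$. With probability at least $1-N^{-10}$, we have $\mathcal L^c=\mathcal L^\star$ for all $\mathcal L^k$ and $\mathcal G$ such that*

$$
\|\mathcal L^k-\mathcal L^\star\|_\infty\le\gamma/2,\qquad\|\mathcal S^\star-\mathcal G\|_\infty\le\tau .
$$

*Proof.* Let $I_\omega$ and $I'_\omega$ be the indicators of $\mathcal M^\star_\omega=0$ and $0<|\mathcal M^\star_\omega|<2\gamma$. On $\Omega$ we have $|\mathcal M^k-\mathcal M^\star|\le\gamma/2$. Since $\eta\gamma/(2\lambda)\le\varepsilon/8$, (3.2) gives

$$
|\mathcal F_\omega|\le\tfrac12I_\omega+2I'_\omega+\varepsilon/8\qquad(\omega\in\Omega).
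$$

Thus (5.3) holds with $\mathcal B=0$ and

$$
\mathcal A_\omega=1_\Omega(\omega)\Big(\frac{\varepsilon I_\omega}{2\,\mathbb EI_\omega}-2I'_\omega-\frac\varepsilon8\Big).
$$

These entries are independent, with $|\mathcal A_\omega|\le3$, $\mathbb E\mathcal A_\omega^2\le2p\varepsilon$ and $\mathbb E\mathcal A_\omega\ge p\varepsilon/8$. Since $p\varepsilon\ge Cp_0$, Theorem 5.3 applies with $K=3$ and $v=2p\varepsilon$. Finally, $|\mathcal E|\le2\tau$ and $\lambda\mathbb E\mathcal A\ge3\tau$, so the right side of (5.4) is zero. ∎

The condition on $\mathcal G$ holds for $\mathcal G=0$ under Assumption 2.2. An accurate rank correction can take the place of that assumption.

## 6. Exact Recovery under Impulse Noise.

Under Assumption 3.1, the data themselves supply a correction with the right mean.

**Theorem 6.1.** *Suppose that Assumptions 2.1, 2.2 and 3.1 hold, sampling is uniform, and $m\ge C\varepsilon^{-4}\mu Rn\ell$. In (3.1), take*

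$$
\mathcal G=0,\qquad\eta=0,\qquad\lambda=\frac{2\tau}{p\varepsilon},\qquad\mathcal W=-\frac\alpha\varepsilon\,\mathcal P_\Omega\big(s_\nu(\mathcal X)\big).
$$

*Then $\mathcal L^c=\mathcal L^\star$ with probability at least $1-N^{-10}$.*

*Proof.* For independent $\zeta,\zeta'\sim\nu$, symmetry gives $\mathbb Es_\nu(\zeta)=\mathbb E\,\mathrm{sign}(\zeta-\zeta')=0$. Therefore

$$
\mathbb E\Big[-\frac\alpha\varepsilon s_\nu(\mathcal X_\omega)\Big]=-\alpha s_\nu(\mathcal L^\star_\omega)=\mathbb E\,\mathrm{sign}(\mathcal M^\star_\omega).
$$

So $\mathcal B=\mathcal P_\Omega\mathcal F$ has independent centered entries, bounded by $1+\alpha/\varepsilon=1/\varepsilon$. Apply Theorem 5.3 with $\mathcal A=1_\Gamma$, $K=1/\varepsilon$ and $v=p/\varepsilon^2$. Its conditions follow from $p\varepsilon^4\ge Cp_0$. Since $|\mathcal E|\le\tau$ and $\lambda\mathbb E\mathcal A\ge2\tau$, the right side of (5.4) is zero. ∎

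For atomless $\nu$ and small $\varepsilon$, this correction typically has entries of order $1/\varepsilon$ on $\Omega$. It is far from $\mathrm{sign}(\mathcal M^\star)$, so the criterion $d_{\mathcal M}<1$ of [26] would reject it. Its large variance causes the factor $\varepsilon^{-4}$, which Algorithm 4.1 reduces.

Choose $\gamma\in(0,b_l]$ such that

$$
\nu\{x:0<|x-\mathcal L^\star_\omega|<2\gamma\}\le\varepsilon/20\qquad\text{for all }\omega. \tag{6.1}
$$

Such a $\gamma$ exists for every $\nu$. If $\nu$ has a density bounded by $f$, any $\gamma\le\varepsilon/(80f)$ satisfies (6.1). The procedures below use $p$, $\tau$, $b_l$ and $\gamma$.

**Theorem 6.2.** *Suppose that Assumptions 2.1, 2.2 and 3.1 hold and sampling is uniform. Let $k=\lceil\log_2(2Nb_l/\gamma)\rceil$ and*

$$
m\ge C\,\frac{\mu Rn}{(1-\alpha)^2}\,k\ell^2 .
$$

*Then $\mathcal L^\star$ can be recovered exactly with probability at least $1-N^{-5}$, by solving a number of convex programs polynomial in $N$, in each of the following cases:*

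*(i) $\alpha$ and $\nu$ are known, and $\nu$ is arbitrary;*

*(ii) $\alpha$ and $\nu$ are unknown, and $\nu$ has no atoms.*

*Proof.* (i) Run Algorithm 4.1 with $\hat\varepsilon=\varepsilon$ and $s=\alpha s_\nu$. By (3.3), condition (4.2) holds. Theorem 4.1 gives

$$
\|\mathcal L^k-\mathcal L^\star\|_\infty\le\|\mathcal L^k-\mathcal L^\star\|_1\le\gamma/2 .
$$

Now solve the subproblem of Corollary 5.4 with the MCP correction, $\mathcal G=0$ and $\eta=2\tau/\gamma$. Its noise conditions follow from (6.1). The corollary is uniform in $\mathcal L^k$, so the observations may be reused.

(ii) Define

$$
\hat s(t)=\frac1{\pi N}\sum_{\omega\in\Omega_0}\mathrm{sign}(t-\mathcal X_\omega),\qquad s_L(t)=\frac1N\sum_\omega\mathrm{sign}(t-\mathcal L^\star_\omega).
$$

By (3.3), $\mathbb E\hat s=\varepsilon s_L+\alpha s_\nu$.

Call an entry of $\mathcal L^\star$ *low* if more than $9N/16$ entries exceed it, *high* if more than $9N/16$ entries are below it, and *central* otherwise. Fewer than $7N/16$ entries are low and fewer than $7N/16$ are high. If $u$ is a central entry, then considering $t>u$, $t<u$ and $t=u$ separately gives

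$$
\big|s_L(t)-\tfrac12\mathrm{sign}(t-u)\big|\le\tfrac58\qquad\text{for all }t. \tag{6.2}
$$

The ratio $\pi N\varepsilon^2/\ell$ is as large as we wish when $C$ is large. Hence the following events hold together with probability at least $1-N^{-7}$:

(a) $\sup_t|\hat s(t)-\mathbb E\hat s(t)|\le\varepsilon/20$.

(b) The batch $\Omega_0$ contains a clean observation of a central entry.

(c) The set $\Gamma'=\Gamma\cap\Omega_{kJ+1}$ satisfies $\big||\Gamma'|/(\pi N)-\varepsilon\big|\le\varepsilon/50$. Fewer than half of its entries are low, and fewer than half are high.

Events (b) and (c) follow from Chernoff's bound. For (a), apply Bernstein's inequality at $O(1/\varepsilon)$ equally spaced quantiles of $\mathbb E\hat s$, at their one-sided limits and at $\pm\infty$. Monotonicity of $\hat s$ and $\mathbb E\hat s$ then gives the bound for all $t$.

For a pair $(\hat\varepsilon,u)$, run Algorithm 4.1 with

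$$
s=\hat s-\tfrac12\hat\varepsilon\,\mathrm{sign}(\cdot-u).
$$

Then solve the final subproblem as in (i), using only $\Omega\setminus\Omega_{kJ+1}$, with $p-\pi$ in place of $p$ and $\hat\varepsilon/2$ in place of $\varepsilon$. Denote the result by $\mathcal L(\hat\varepsilon,u)$. All runs use the same batches.

Call a pair *good* if $\hat\varepsilon\pi N$ is an integer, $|\hat\varepsilon-\varepsilon|\le\varepsilon/50$, and $u$ is a central entry. The good pairs form a deterministic set of size at most $N^2$. For a good pair, (a) and (6.2) bound the left side of (4.2) by

$$
\tfrac32|\hat\varepsilon-\varepsilon|+\tfrac58\varepsilon+\tfrac1{20}\varepsilon\le0.705\,\varepsilon\le\tfrac34\hat\varepsilon .
$$

Moreover, $\hat\varepsilon/2\le\varepsilon$ and $\varepsilon/20\le\hat\varepsilon/16$, so Corollary 5.4 applies. By a union bound, with probability at least $1-N^{-5}$, events (a)–(c) hold and $\mathcal L(\hat\varepsilon,u)=\mathcal L^\star$ for every good pair.

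It remains to find a good pair. Compute $\mathcal L(\hat\varepsilon,u)$ for all multiples $\hat\varepsilon\in(0,2]$ of $1/(\pi N)$ and all values $u$ observed in $\Omega_0$. By (b), one of these candidates is $\mathcal L^\star$. Select a candidate that agrees with $\mathcal X$ at the largest number of indices in $\Omega_{kJ+1}$.

The replacement values in that batch are independent of the candidates, and $\nu$ has no atoms. Almost surely, no candidate matches any of them. Since $\mathcal L^\star$ matches all of $\Gamma'$, the agreement set of the selected candidate is exactly $\Gamma'$.

Let $\hat\varepsilon=|\Gamma'|/(\pi N)$, and let $u$ be the lower median of the observations in $\Gamma'$. By (c), this pair is good. Output $\mathcal L(\hat\varepsilon,u)$. ∎

The next result shows that the rate is nearly optimal in the worst case over $\nu$. Its testing argument is of the kind used for censored block models [1].

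**Proposition 6.3.** *Let $R$ be a power of two with $2R\mid n_1$ and $R\mid n_2$. Suppose that sampling is uniform and Assumption 3.1 holds with $\alpha\ge1/2$ and $\nu$ uniform on $\{-1,1\}$. If*

$$
m\le\frac{Rn_1\log n_1}{12(1-\alpha)^2},
$$

*then for every estimator there is a tensor of average rank $R/n_3$, satisfying Assumptions 2.1 and 2.2 with $\mu=1$, that it recovers with probability at most $\exp(-\sqrt{n_1}/8)$.*

*Proof.* Pair each row of an $R\times R$ Hadamard matrix with the row obtained by negating its first coordinate. Repeat each pair $n_1/(2R)$ times to form $\boldsymbol A\in\{\pm1\}^{n_1\times R}$. Then $\boldsymbol A^T\boldsymbol A=n_1\boldsymbol I$, whatever the order within each pair.

Repeat each column of $\boldsymbol A$ exactly $n_2/R$ times, and use the result as every frontal slice. This tensor has average rank $r=R/n_3$. The diagonal entries of $P$ and $Q$ are $r/n_1$ and $r/n_2$, and all entries of $\mathcal S^\star$ have modulus $\sqrt{r/N}$.

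Choose the orders within the $n_1/2$ pairs independently and uniformly. Reversing one pair changes the signs of $2n_2n_3/R$ entries, and these sets of entries are disjoint for different pairs. An observed entry is correct with probability $(1+\varepsilon)/2$. Since $\varepsilon\le1/2$, the Kullback–Leibler divergence between the two orders of one pair is

$$
\mathrm{KL}=\frac{2pn_2n_3}R\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{6\varepsilon^2m}{Rn_1}\le\frac12\log n_1 .
$$

By the Bretagnolle–Huber inequality, the Bayes error for that pair is at least $\frac14e^{-\mathrm{KL}}\ge1/(4\sqrt{n_1})$. The testing problems are independent. The average probability of solving all of them is therefore at most $\big(1-1/(4\sqrt{n_1})\big)^{n_1/2}\le\exp(-\sqrt{n_1}/8)$. ∎

Consider $n_1\ge n_2$, bounded $\mu$, and ranks in the range of Proposition 6.3. Then Theorem 6.2(i) is optimal up to logarithmic factors. For fixed $\alpha\in[1/2,1)$ and $n_3\le n^{O(1)}$, Theorem 6.1 is optimal up to a constant.

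## 7. Conclusions.

We have strengthened the error bound of [26] under its own hypotheses and given conditions under which the error is zero. The main bound shows that a sparsity correction need only match the corruption signs on average. This leads to exact recovery under impulse noise of any density below one, without symmetry of the error signs and with a nearly optimal sample size.

The results of Section 6 assume incoherence, uniform sampling and independent noise, and the constants have not been optimized. We do not know whether the extra factor $k\ell$ in Theorem 6.2 can be removed. We have also not shown that the PMM iteration of [26], started from the CRTC solution, reaches the region described in Corollary 5.4.

## Appendix A. Proofs of the Lemmas in Section 2.

### A.1. Proof of Lemma 2.1.

Let $\mathcal S'$ be the polar factor of $P^\perp\mathcal LQ^\perp=P^\perp\Delta Q^\perp$. Then $\|\mathcal S^\star+\mathcal S'\|\le1$, so $\|\mathcal L\|_{\rm TNN}\ge\langle\mathcal S^\star+\mathcal S',\mathcal L\rangle$. This is the first inequality.

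Let $\sum_i\sigma_i\boldsymbol x_i\boldsymbol y_i^T$ be a singular value decomposition of $\mathrm{bcirc}(\mathcal L)$. We have

$$
\boldsymbol x_i^T\boldsymbol S^\star\boldsymbol y_i\le\|P\boldsymbol x_i\|_2\le1-\tfrac12\|P^\perp\boldsymbol x_i\|_2^2 .
$$

Consequently,

$$
\|P^\perp\mathcal L\|_F^2=\frac1{n_3}\sum_i\sigma_i^2\|P^\perp\boldsymbol x_i\|_2^2\le\frac{2\|\mathcal L\|}{n_3}\sum_i\sigma_i(1-\boldsymbol x_i^T\boldsymbol S^\star\boldsymbol y_i)=2\|\mathcal L\|\,\beta(\mathcal L).
$$

The same bound holds for $\|\mathcal LQ^\perp\|_F^2$. The second inequality follows because $\Delta-P\Delta Q$ is the orthogonal sum of $P^\perp\mathcal L$ and $P\mathcal LQ^\perp$. ∎

### A.2. Proof of Lemma 2.2.

Let $\rho_\omega$ be independent uniform signs, independent of $\mathcal A$. Put $\mathcal R=\sum_\omega\rho_\omega\mathcal A_\omega\Theta_\omega$ and $q=10\ell$. Let $\mathcal P_{\mathbb T}$ be the orthogonal projection onto $\mathbb T$. Since it is self-adjoint,

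$$
|\langle\mathcal R,\mathcal Z\rangle|\le\|\mathcal P_{\mathbb T}\mathcal R\|_\infty\|\mathcal Z\|_1+\|\mathcal R\|\,\|P^\perp\mathcal ZQ^\perp\|_{\rm TNN}\le Y\|\mathcal Z\|_\diamond,
$$

where $Y=\max\{\|\mathcal P_{\mathbb T}\mathcal R\|_\infty/\tau,\ \|\mathcal R\|\}$.

Let $f(t)=t$ or $f(t)=|t|$. Symmetrization [17, Lemma 6.3] costs a factor $2$ in $L_q$. The contraction principle [17, Theorem 4.12] removes $1$-Lipschitz maps that vanish at zero from a Rademacher supremum, at the cost of another factor $2$. We apply it conditionally on $\mathcal A$, writing $\mathcal A_\omega|\mathcal Z_\omega|=\mathrm{sign}(\mathcal A_\omega)|\mathcal A_\omega\mathcal Z_\omega|$. This gives

$$
\Big\|\sup_{\|\mathcal Z\|_\diamond\le1}|\langle\mathcal A-\mathbb E\mathcal A,f(\mathcal Z)\rangle|\Big\|_{L_q}\le4\|Y\|_{L_q}. \tag{A.1}
$$

We use the matrix Bernstein inequality [23, Theorem 1.6]. Consider a sum of independent centered $d_1\times d_2$ matrices of norm at most $b$, whose two variance matrices have norm at most $\sigma^2$. Its norm exceeds $t$ with probability at most $(d_1+d_2)\exp\big(-t^2/(2\sigma^2+2bt/3)\big)$.

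For $\mathrm{bcirc}(\mathcal R)$ we may take $b=K$ and $\sigma^2=vnn_3$, and $d_1+d_2\le2N$. The hypothesis on $v$ gives $vnn_3\ge K^2\ell$. Integrating the tail bound yields

$$
\big\|\,\|\mathcal R\|\,\big\|_{L_q}\le C\big(\sqrt{vnn_3\ell}+K\ell\big)\le2C\sqrt{vnn_3\ell}=2C\sqrt{vp_0}/\tau .
$$

By Assumption 2.1,

$$
\|\mathcal P_{\mathbb T}\Theta_\omega\|_F^2\le\|P\Theta_\omega\|_F^2+\|\Theta_\omega Q\|_F^2\le2\mu r/\tilde n .
$$

Each entry of $\mathcal P_{\mathbb T}\mathcal R$ is therefore a sum of independent centered variables bounded by $2K\mu r/\tilde n$, with total variance at most $2v\mu r/\tilde n$. The scalar Bernstein inequality and a union bound over the entries give

$$
\big\|\,\|\mathcal P_{\mathbb T}\mathcal R\|_\infty\big\|_{L_q}\le C\big(\sqrt{vp_0}+Kp_0\big)\le2C\sqrt{vp_0}.
$$

Thus $\|Y\|_{L_q}\le4C\sqrt{vp_0}/\tau$. By (A.1) and Markov's inequality, each of the two suprema exceeds $16eC\sqrt{vp_0}/\tau$ with probability at most $e^{-q}=(2N)^{-10}$. ∎

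## Appendix B. Proof of Lemma 5.1.

The pair $(\mathcal L^\star,\ \mathcal P_\Omega\mathcal M^\star+\mathcal P_{\Omega^c}\mathcal M^c)$ is feasible for (3.1). Subtract its objective value from that of $(\mathcal L^c,\mathcal M^c)$. The difference is nonpositive.

By (2.1) and the convexity of the proximal term, the terms in $\mathcal L$ contribute at least $\beta+\langle\mathcal E,\Delta\rangle$. For the terms in $\mathcal M$, use

$$
|x+y|-|x|\ge\mathrm{sign}(x)\,y+1_{\{x=0\}}|y|
$$

and the identity $\mathcal M^c-\mathcal M^\star=-\Delta$ on $\Omega$. These terms contribute at least $\lambda\|\mathcal P_\Gamma\Delta\|_1-\lambda\langle\mathcal P_\Omega\mathcal F,\Delta\rangle$. This proves the first inequality in (5.1), and the second is the Cauchy–Schwarz inequality.

Now let $\mathcal Z=\mathcal P_{\Omega^c}(\mathcal M^c-\mathcal M^\star)$, and let $S$ be the support of $\mathcal M^\star$. Comparison with the feasible pair $(\mathcal L^c,\mathcal M^c-\mathcal Z)$ gives, in the same way, $\|\mathcal P_{S^c}\mathcal Z\|_1+\langle\mathcal F,\mathcal Z\rangle\le0$. Since $\|\mathcal F\|_F\le a_M$, we obtain

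$$
\|\mathcal Z\|_F^2\le2b_m\|\mathcal Z\|_1\le2b_m(\sqrt{\tilde s}+a_M)\|\mathcal Z\|_F .\qquad∎
$$
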